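# Capacitated k-Center Problem with a Prescribed Set of Vertex Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacitated k-center problem has a constant factor approximation when all vertices have the same weight, and is hard to approximate within $n^{1-\epsilon}$ when the weights are arbitrary. We ask which sets of weights make it hard. To a set $\mathcal W$ of positive weights we associate an explicit number $\alpha=\alpha(\mathcal W,k)$. We give an $O(\alpha\log^6 n)$-approximation algorithm for instances with weights in $\mathcal W$. It works for all metrics and all hard capacities, and violates no constraint.

Conversely, for every efficiently computable family of weight sets with $\alpha\ge k^\epsilon$, a factor of $\alpha/k^\epsilon$ is not achievable unless $\mathsf P=\mathsf{NP}$. This holds even in the Euclidean plane with uniform capacity three. Under the Exponential Time Hypothesis, $k^\epsilon$ can be replaced by a fixed power of $\log k$.

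In particular, for every fixed $m\ge2$, the approximation threshold for $m$ distinct weights is $n^{1-1/m}$ up to a factor of $n^\epsilon$, unless $\mathsf P=\mathsf{NP}$. For two weights of ratio $\Delta$ we have $\alpha=\max\{1,\min\{\Delta,k/\Delta\}\}$. The hardness therefore peaks at $\Delta=\sqrt k$ and decreases as the weights move further apart.

**1998 ACM Subject Classification** F.2 Analysis of Algorithms and Problem Complexity

**Keywords and phrases** k-center, capacities, priorities, approximation threshold, tree cut sparsifier

## 1 Introduction

The k-center problem asks for $k$ centers among the $n$ vertices of a metric space such that no vertex is far from the center serving it. Gonzalez [7] and Hochbaum and Shmoys [9] approximate it within a factor of 2.

In the *capacitated* problem, the number of vertices served by each center is limited. Constant factors are known for uniform capacities (see Khuller and Sussmann [12]). Cygan *et al.* [5] obtained the first constant factor for non-uniform hard capacities, and An *et al.* [1] improved it to 9.

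In the problem with *vertex weights*, also called priorities, the distance from a vertex to its center is multiplied by the weight of the vertex. Plesník [16] and Wang and Cheng [20] give 2-approximations. Bajpai *et al.* [4] study this variant with outliers. They obtain a constant factor, which improves when the weights are few or widely separated.

Kumar [13] showed that capacities and weights together behave very differently. The combined problem is NP-hard to approximate within $n^{1-\epsilon}$, and it has an $n$-approximation. His hard instances use polynomially many distinct weights, and consecutive weights are almost equal. A service that distinguishes between its clients is more likely to have a few priority classes, with weights fixed by policy. This raises the question studied here: *given the set of allowed weights, how well can the problem be approximated?* To our knowledge, the existing results leave this open even for two weights. The lower bound in that case is a constant. The upper bounds are $n$ and, by ignoring the weights, a constant times their ratio.

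### Our results and techniques

We answer the question with a formula. Let $\mathcal W=\{w_1>\dots>w_m\}$ be a set of positive weights. For $a<b$, let $g(a,b)=\max_{a\le i<b}w_i/w_{i+1}$ be the largest *gap* between $w_a$ and $w_b$. The *effective spread* of $\mathcal W$ is

$$\alpha(\mathcal W,k)=\max\left\{1,\ \max_{a<b}\ \min\left\{\frac{w_a}{w_b},\ \frac{k}{g(a,b)}\right\}\right\}.\tag{1}$$

It is large when some run of consecutive weights spans a wide range and has no very large gap.

Our main result is an $O(\alpha(\mathcal W,k)\log^6 n)$-approximation algorithm for arbitrary metrics and non-uniform hard capacities (Theorem 15). We also prove a nearly matching lower bound (Theorem 5). For any efficiently computable family of weight sets with $\alpha\ge k^\epsilon$, approximation within $\alpha/k^\epsilon$ is NP-hard. Under the Exponential Time Hypothesis (ETH), the same holds with a fixed power of $\log k$ in place of $k^\epsilon$. The hard instances lie in the Euclidean plane and have uniform capacity three. Three consequences follow.

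- For $m$ distinct weights there is an $O(k^{1-1/m}\log^6n)$-approximation. For every fixed $m\ge2$, approximation within $n^{1-1/m-\epsilon}$ is NP-hard. A second weight thus moves the threshold from a constant to about $\sqrt n$.
- For two weights of ratio $\lceil k^\delta\rceil$, with a fixed rational $0<\delta<1$, the threshold has exponent $\min\{\delta,1-\delta\}$.
- If consecutive weights differ by a factor of at least $k$, there is an $O(\log^6 n)$-approximation, however many weights there are.

The lower bound adapts Kumar's reduction from Exact Cover by 3-Sets [13]. The idea of long arms whose weights decrease with the distance from an element is his. We restrict these weights to the allowed set, use a gadget that works by counting modulo three, and lay the arms along a planar drawing. Chains of points are a standard device in planar location reductions [15].

The algorithm shows that a large gap between weights can always be exploited. It cuts the weights into blocks at the large gaps and, like the $n$-approximation of [13], works with nested components of threshold graphs. That algorithm assigns a vertex anywhere in its component, which costs a factor of $n$. We allow such freedom only inside the components formed by *heavier blocks*, which are small on the scale of the current block. Each of them is summarized by a table giving its spare capacity for each number of centers.

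It remains to choose one entry from each table so that the current block can be served. We turn this into a cut problem in a graph whose edges are contributed by the clients, and solve it by dynamic programming on a tree cut sparsifier. Dynamic programming on such trees has been used for source location by Andreev *et al.* [2] and for graph label selection by John *et al.* [11]. Here we also have to convert the resulting cut guarantee into a distance guarantee, and to lose no total capacity. The latter keeps the errors from accumulating over the blocks.

## 2 Problem statement

An instance of the capacitated k-center problem with vertex weights (CkCW) consists of a set $V$ of $n$ vertices with a metric $d$, an integer $k\le n$, capacities $L:V\to\mathbb Z_{\ge0}$ and positive rational weights $W(j)$ for $j\in V$. As in [13], distinct vertices may be at distance zero. A solution is a set $S\subseteq V$ of at most $k$ centers together with a map $h:V\to S$ such that $|h^{-1}(i)|\le L(i)$ for all $i\in S$. The *assignment cost* of $j$ is $W(j)d(j,h(j))$, and the cost of the solution is the largest assignment cost. We assume that a solution exists.

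We write $L(S)=\sum_{i\in S}L(i)$. Logarithms are to base 2, and approximation algorithms run in polynomial time. We will use the following properties of (1).

▶ **Lemma 1.**
1. *If $\mathcal W'\subseteq\mathcal W$, then $\alpha(\mathcal W',k)\le\alpha(\mathcal W,k)$.*
2. *If $|\mathcal W|=m$, then $\alpha(\mathcal W,k)\le k^{1-1/m}$.*
3. *If $k,m\ge2$, $g=\lceil k^{1/m}\rceil$ and $\mathcal W=\{1,g,\dots,g^{m-1}\}$, then $\alpha(\mathcal W,k)\ge\frac12k^{1-1/m}$.*

**Proof.** Inserting new weights between two given weights cannot increase the largest gap between them. This gives the first claim. For the second, note that $w_a/w_b\le g(a,b)^{m-1}$. If $g(a,b)\le k^{1/m}$, the first term of the minimum in (1) is at most $k^{1-1/m}$. Otherwise the second term is. For the third claim, take $a=1$ and $b=m$, and use $k^{1/m}\le g\le2k^{1/m}$. ◀

## 3 Hardness of approximation

An instance of Exact Cover by 3-Sets (EC3S) is a family $\mathcal F$ of three-element subsets of a universe $\mathcal U$, where $|\mathcal U|$ is divisible by three. The question is whether some subfamily partitions $\mathcal U$. Dyer and Frieze [6] show that EC3S is NP-complete even if the bipartite incidence graph is planar and every element lies in two or three sets. We fix such an instance and let $s=|\mathcal F|$, so that $|\mathcal U|\le3s$.

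A planar graph with $N$ vertices and maximum degree at most four has an orthogonal grid drawing of area $O(N^2)$, which can be found in polynomial time [19]. In this drawing the vertices are distinct grid points. The edges are simple paths made of unit grid segments, and an edge meets other edges and vertices only at its own endpoints. We draw the incidence graph in this way. Let $B=O(s^2)$ be an integer, at least 2, that bounds the number of segments in each path.

The reduction has the following rational parameters:

- weights $w_a>\dots>w_b$, with consecutive ratios at most $g$;
- a target hardness factor $\gamma$, with $2\le\gamma\le w_a/w_b$;
- a number $\theta\in(0,1]$, which is 1 except when we discuss $p$-norms;
- the number $k$ of centers.

For a sufficiently large absolute constant $C$, we require

$$Cs^3\gamma g\log\gamma\le\theta k.\tag{2}$$

We call the numbers $r_i=1/w_i$, $a\le i\le b$, the *allowed radii*. Scale the drawing so that a grid segment has length $\Lambda=\gamma r_b$. Define

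$$x_1=r_b,\qquad \rho_i=\text{the largest allowed radius that is at most }x_i/\gamma,\qquad x_{i+1}=x_i+\theta\rho_i.$$

Since $x_1/\gamma\ge r_a$, these numbers are well defined. The sequence $\rho_i$ is non-decreasing, and

$$\gamma\rho_i\le\min\{x_i,\Lambda\}.\tag{3}$$

Let $u=\lceil\gamma g/\theta\rceil$ and $t=3u(\lceil\log\gamma\rceil+B)$. We claim that $x_t\ge B\Lambda$. If $x_i<\Lambda$, then $\rho_i<r_b$. The next allowed radius is then greater than $x_i/\gamma$ and at most $g\rho_i$, so $x_{i+1}\ge(1+1/u)x_i$. As $(1+1/u)^u\ge2$, the sequence reaches $\Lambda$ within $u\lceil\log\gamma\rceil$ steps. After that, each step adds $\theta r_b\ge\Lambda/u$. This proves the claim.

The instance $\mathcal I$ consists of the following points in the plane, each with capacity three.

*Element vertices.* For each $e\in\mathcal U$, place one vertex of weight $w_b$ at the point representing $e$. We also call this vertex $e$.

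*Set gadgets.* For $A\in\mathcal F$ and $e\in A$, let $P$ be the path from $e$ to $A$ in the drawing, and let $|P|$ be its length. The corresponding *arm* has vertices $v_1,\dots,v_t$. The vertex $v_i$ has weight $1/\rho_i$ and lies on $P$ at arc length $\min\{x_i,|P|\}$ from $e$. The three arms of $A$ form the gadget $V_A$, which has $3t$ vertices. Since $x_t\ge B\Lambda\ge|P|$, the last vertices of all three arms lie at the point representing $A$.

*Padding.* Let $k_0=st+|\mathcal U|/3$. Then $k_0\le s(t+1)=O(s^3\gamma g\log\gamma/\theta)$, so $k_0\le k$ by (2). Choose $k-k_0$ grid points outside the drawing, and place a *padding triple* of three vertices of weight $w_b$ at each of them.

The instance has $n=3k$ vertices. It can be constructed in time polynomial in $k$ and the encoding length of the parameters.

▶ **Lemma 2.** *If $\mathcal U$ has an exact cover, then $\mathcal I$ has a solution in which every element vertex has assignment cost 1 and every other vertex has assignment cost at most $\theta$.*

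**Proof.** We partition the vertices into $k$ triples and serve each triple from its middle vertex. The padding triples are parts of this partition. If $A$ is not in the cover, split each of its arms into
$$(v_1,v_2,v_3),\ \dots,\ (v_{t-2},v_{t-1},v_t).$$
If $A$ is in the cover, use on the arm of each $e\in A$ the triples
$$(e,v_1,v_2),\ (v_3,v_4,v_5),\ \dots,\ (v_{t-3},v_{t-2},v_{t-1}).$$
The last vertices of its three arms form one more triple.

Each element vertex is used exactly once and pays $w_bx_1=1$. Every other vertex is served at distance zero or by a neighbour on its arm. As $d(v_i,v_{i+1})\le\theta\rho_i\le\theta\rho_{i+1}$, it pays at most $\theta$. ◀

▶ **Lemma 3.** *In a solution to $\mathcal I$ of cost less than $\gamma$:*
1. *the vertices of $V_A$ are served by centers in $V_A$;*
2. *an element vertex $e$ is served by itself or by a center in some $V_A$ with $e\in A$;*
3. *a padding vertex is served within its own triple.*

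**Proof.** Two disjoint objects, each a grid point or a grid segment, are at distance at least $\Lambda$. Since $w_b\Lambda=\gamma$, the second and third claims follow.

For the first claim, let $v_i$ lie on the path $P$ from $e$ to $A$, at arc length $y=\min\{x_i,|P|\}$. Let $Q$ be a grid segment of $P$ containing it. A vertex $v\notin V_A$ lies on an object $Q'$ that is an element point, a padding point, or a segment of a path belonging to another set. If $Q$ and $Q'$ are disjoint, then $d(v_i,v)\ge\Lambda$.

Otherwise $Q$ and $Q'$ meet in $e$. Then $Q$ is the first segment of $P$, and $Q'$ is either $e$ or a segment leaving $e$ in a direction perpendicular or opposite to $Q$. Hence $d(v_i,v)\ge y$.

Since $|P|\ge\Lambda$, in both cases $d(v_i,v)\ge\min\{x_i,\Lambda\}$. By (3), assigning $v_i$ to $v$ costs at least $\gamma$. ◀

▶ **Lemma 4.** *If $\mathcal I$ has a solution of cost less than $\gamma$, then $\mathcal U$ has an exact cover.*

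**Proof.** As $n=3k$, every center serves exactly three vertices. By Lemma 3, a center at an element vertex can serve only itself, so there is no such center. Each element is therefore served from the gadget of a set containing it.

The centers in $V_A$ serve all $3t$ vertices of $V_A$, some elements of $A$, and nothing else. Their total load is divisible by three, so they serve either all elements of $A$ or none. The sets of the first kind partition $\mathcal U$. ◀

We call a sequence $\mathcal W_1,\mathcal W_2,\dots$ of finite sets of positive rationals a *weight family* if $\mathcal W_k$ can be computed in time polynomial in $k$. We use ETH [10] in the form that 3-SAT on $N$ variables has no $2^{o(N)}$-time algorithm.

▶ **Theorem 5.** *There is an absolute constant $\kappa$ with the following property. Let $(\mathcal W_k)$ be a weight family and let $\alpha_k=\alpha(\mathcal W_k,k)$. Consider instances of CkCW in the Euclidean plane with $k$ centers, $3k$ vertices, uniform capacity three and weights in $\mathcal W_k$.*
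1. *If $\epsilon>0$ and $\alpha_k\ge k^\epsilon$ for all large $k$, there is no $(\alpha_k/k^\epsilon)$-approximation unless $\mathsf P=\mathsf{NP}$.*
2. *If $\alpha_k\ge\log^\kappa k$ for all large $k$, there is no $(\alpha_k/\log^\kappa k)$-approximation unless ETH fails.*

**Proof.** Suppose that we have integers $k$ and $f\ge2$ with

$$2Cs^3\log k\le f\le\alpha_k.\tag{4}$$

Take a pair $a<b$ attaining the maximum in (1). Set $g=g(a,b)$, $\theta=1$ and $\gamma=\lfloor\alpha_k/f\rfloor+1$. Then $g\le k/\alpha_k$ and
$$2\le\gamma\le2\alpha_k/f\le\alpha_k\le\min\{w_a/w_b,\,k\}.$$
It follows that $\gamma g\le2k/f$, so (4) implies (2). Since $\alpha_k/f<\gamma$, Lemmas 2 and 4 show that an $(\alpha_k/f)$-approximation decides the EC3S instance in time polynomial in $k$.

For the first claim, we may decrease $\epsilon$ to make it rational. Take $k=s^{\lceil4/\epsilon\rceil}$ and $f=\lfloor k^\epsilon\rfloor\ge s^4$. Then (4) holds for all large $s$, and $k$ is polynomial in $s$.

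For the second claim, NP-completeness gives an integer constant $c_0$ such that 3-SAT on $N$ variables reduces to our version of EC3S with $s\le N^{c_0}$. Take $k=2^{\lceil\sqrt N\rceil}$, $\kappa=6c_0+2$ and $f=\log^\kappa k$. Then $s^3\le\log^{6c_0}k$, so (4) holds for all large $N$. The formula is decided in time $2^{O(\sqrt N)}$. ◀

▶ **Corollary 6.** *Fix $m\ge2$ and $\epsilon>0$. Unless $\mathsf P=\mathsf{NP}$, CkCW with at most $m$ distinct weights has no $n^{1-1/m-\epsilon}$-approximation. Under ETH it has no $(n^{1-1/m}/\log^{\kappa+1}n)$-approximation. Both statements hold in the Euclidean plane with uniform capacity three.*

**Proof.** We may assume $\epsilon<1/2$. Apply Theorem 5, with $\epsilon/2$ in place of $\epsilon$, to the weights of Lemma 1(3). The constant factors are absorbed because $n=3k$ and the reduction uses only large $k$. ◀

▶ Remark. All coordinates in $\mathcal I$ are rational. The proofs also apply to the $\ell_1$ distance in the plane, for which all distances are rational as well.

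### Generalizing to other cost functions

For the $p$-norm of the assignment costs, Kumar [13] proves $n^{1-1/p-\epsilon}$-hardness using polynomially many weights. Taking $\theta$ small gives polynomial hardness with any fixed number $m\ge2$ of weights.

▶ **Theorem 7.** *Fix $p>1$, $m\ge2$ and $\epsilon>0$. Unless $\mathsf P=\mathsf{NP}$, the $p$-norm objective with at most $m$ distinct weights has no $n^{(1-1/p)(1-1/m)-\epsilon}$-approximation, even in the Euclidean plane with uniform capacity three.*

**Proof.** For an integer constant $c$, let $K=\lceil(cm+5)/(1-1/p)\rceil$. Use the weights $1,g,\dots,g^{m-1}$ and the parameters
$$g=s^c,\qquad\gamma=g^{m-1},\qquad k=s^K,\qquad\theta=s^{-\lceil K/p\rceil}.$$
Then $\gamma g=s^{cm}$ and $\theta k\ge s^{cm+4}$, so (2) holds for large $s$. Also, $n\theta^p\le3$.

If an exact cover exists, Lemma 2 gives a solution of $p$-norm at most $(3s+3)^{1/p}<s^2$. Otherwise, by Lemma 4, every solution has $p$-norm at least $s^{c(m-1)}$. As $n\le s^{K+1}$, the ratio between the two cases exceeds $n^{(c(m-1)-2)/(K+1)}$. This exponent tends to $(1-1/p)(1-1/m)$ as $c$ grows. ◀

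## 4 Serving the clients of one scale

This section develops the subroutine used by our algorithm. Its input is a set $N\subseteq V$ of *clients*, a distance $\rho\ge0$, and at most $n$ *suppliers*. Supplier $i$ has a location $z_i\in V$ and a *menu*, which is a partial function $\sigma_i:\{0,\dots,k\}\to\mathbb Z_{\ge0}$. If it is given $c$ centers, it can serve $\sigma_i(c)$ clients. We assume nothing about the shape of the menus.

A *selection* chooses a value $c_i$ in the domain of each $\sigma_i$. Its *size* is $\sum_ic_i$, and its *supply* is $\sum_i\sigma_i(c_i)$. It is *$D$-feasible* if every client can be assigned to a supplier within distance $D$ so that each supplier $i$ receives at most $\sigma_i(c_i)$ clients. We want to match the size and supply of every $\rho$-feasible selection while increasing $\rho$ by only a polylogarithmic factor.

Let $\lambda=\lfloor\log n\rfloor+1$. We start with a standard network decomposition [3, 14], and include its proof for completeness.

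▶ **Lemma 8.** *In polynomial time, $V$ can be partitioned into clusters of diameter at most $4\lambda\rho$, coloured with at most $\lambda$ colours, such that distinct clusters of the same colour are more than $2\rho$ apart.*

**Proof.** We use one phase per colour. At the start of a phase, let $Z$ be the set of unclustered vertices. While $Z\ne\emptyset$, pick $z\in Z$ and let $Z_i=\{v\in Z\mid d(v,z)\le2i\rho\}$. Take the least $i\ge0$ with $|Z_{i+1}|\le2|Z_i|$. Make $Z_i$ a cluster and remove $Z_{i+1}$ from $Z$.

By minimality $|Z_i|\ge2^i$, so $i\le\log n$. This gives the diameter bound. The vertices remaining in $Z$ are more than $2\rho$ away from $Z_i$. Each phase clusters at least half of the unclustered vertices, so $\lambda$ phases suffice. ◀

We form an undirected multigraph $H$ whose nodes are the clusters. Each client $j$ contributes one edge from its own cluster to every other cluster within distance $\rho$ of $j$. At most one cluster of each colour is this close to $j$, so *each client contributes at most $\lambda$ edges*. For a set $X$ of clusters, let $\operatorname{cut}(X)$ be the number of edges of $H$ leaving $X$, and let $N(X)$ be the number of clients in its clusters.

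We use the following known result on tree cut sparsifiers, which originate in the work of Räcke [17].

> **Tree cut sparsifiers** [8, 18]. Given an undirected graph $H$ with at most $n$ nodes and polynomially bounded integer capacities, one can compute in polynomial time an edge-capacitated tree $T$, whose vertices include the nodes of $H$, such that
> $$\operatorname{cut}(X)\le\operatorname{mincut}_T(X)\le q\operatorname{cut}(X)\tag{5}$$
> for every set $X$ of nodes of $H$. Here $\operatorname{mincut}_T(X)$ is the least capacity of a cut in $T$ separating $X$ from the other nodes of $H$, and $q=O(\log^3n)$ is a positive integer.

Both papers give better bounds on $q$, but we do not optimize logarithmic factors. If $H$ is disconnected, we join the trees of its components by edges of capacity zero.

Root $T$ arbitrarily, and let $X_v$ be the set of clusters in the subtree of $v$. Given a selection and numbers $y_i$, let $\sigma(X)$ and $y(X)$ be the sums of $\sigma_i(c_i)$ and of $y_i$, respectively, over the suppliers located in clusters of $X$. A selection is *balanced* if there are integers $0\le y_i\le\sigma_i(c_i)$ such that

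$$|N(X_v)-y(X_v)|\le\operatorname{cut}(X_v)\qquad\text{for every vertex }v\text{ of }T.\tag{6}$$

At the root, this condition says that $\sum_iy_i=|N|$.

▶ **Lemma 9.** *Every $\rho$-feasible selection is balanced.*

**Proof.** Fix an assignment with distances at most $\rho$, and let $y_i$ be the load of supplier $i$. For any set $X$ of clusters, $|N(X)-y(X)|$ is at most the number of clients that $X$ separates from their suppliers. Each such client has contributed an edge from its cluster to the cluster of its supplier. These edges are distinct and all leave $X$. ◀

Let $M=q\lambda^2$ and $\beta=(2M+1)(4\lambda+1)=O(\log^6n)$.

▶ **Lemma 10.** *Every balanced selection is $\beta\rho$-feasible.*

**Proof.** We first extend (6) to all cuts. Write $\operatorname{ex}(X)=N(X)-y(X)$. This function is additive and vanishes on the set of all clusters. Let $Y$ be the side containing $X$ of a cut in $T$ attaining $\operatorname{mincut}_T(X)$. Telescoping the indicator of $Y$ along paths from the root gives
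$$\operatorname{ex}(X)=\sum_{v\ne\text{root}}\bigl(\mathbf 1_Y(v)-\mathbf 1_Y(\operatorname{parent}(v))\bigr)\operatorname{ex}(X_v).$$
The edge above $v$ separates $X_v$ from the other clusters. By (5) and (6), its capacity is at least $\operatorname{cut}(X_v)\ge|\operatorname{ex}(X_v)|$. Only edges crossing $Y$ contribute to the sum, so

$$N(X)-\sigma(X)\le\operatorname{ex}(X)\le\operatorname{mincut}_T(X)\le q\operatorname{cut}(X).\tag{7}$$

We now verify Hall's condition. Let $A$ be a non-empty set of clients, and let $X^0$ be the set of clusters meeting $A$. Let $X^{i+1}$ consist of $X^i$ and its neighbours in $H$. Adjacent clusters are within distance $\rho$ of each other. Hence every supplier located in $X^{2M}$ is within distance $\beta\rho$ of a client in $A$. It suffices to show that $\sigma(X^{2M})\ge|A|$.

Suppose instead that $\sigma(X^{2M})\le|A|-1$. Put $f_i=N(X^i)-|A|+1$, so that $1\le f_0\le f_1\le\dots\le n$. Let $1\le i<2M$. An edge leaving $X^i$ has both ends in $X^{i+1}\setminus X^{i-1}$, so it was contributed by a client in one of those clusters. There are $f_{i+1}-f_{i-1}$ such clients. Using (7),
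$$f_{i-1}\le f_i\le N(X^i)-\sigma(X^i)\le q\operatorname{cut}(X^i)\le q\lambda(f_{i+1}-f_{i-1}).$$
Thus $f_{i+1}\ge(1+\frac1{q\lambda})f_{i-1}$. Applying this for $i=1,3,\dots,2M-1$ gives
$$f_{2M}\ge\left(1+\frac1{q\lambda}\right)^{q\lambda^2}\ge2^\lambda>n,$$
which is a contradiction. ◀

▶ **Theorem 11.** *There is a polynomial-time algorithm that, given $c\le k$, either reports failure or returns a $\beta\rho$-feasible selection of size $c$ with a corresponding assignment. If a $\rho$-feasible selection of size $c$ exists, the algorithm succeeds, and its supply is at least that of every such selection.*

**Proof.** By Lemmas 9 and 10, it is enough to find a balanced selection of size $c$ with maximum supply. The assignment is then obtained by bipartite matching.

Attach each supplier to $T$ as a new child of its cluster. For a vertex $v$ of the enlarged tree and integers $0\le c'\le k$ and $0\le y\le n$, consider the choices of $(c_i,y_i)$ for the suppliers in the subtree of $v$. We require that their sums are $c'$ and $y$, and that (6) holds at all vertices of $T$ in this subtree. Let $D_v(c',y)$ be the largest supply of such a choice, or $-\infty$ if there is none.

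For a supplier $i$, the value is $\sigma_i(c')$ if this is defined and at least $y$, and is $-\infty$ otherwise. For a vertex $v$ of $T$, start from the table whose only finite entry is the value $0$ at $(0,0)$. Merge in the tables of the children one at a time, maximizing the sum over all ways of splitting $c'$ and $y$. Then discard the entries with $|N(X_v)-y|>\operatorname{cut}(X_v)$.

Each merge takes $O(k^2n^2)$ operations. The desired selection is recovered from the entry $(c,|N|)$ at the root. ◀

## 5 $O(\alpha\log^6n)$-approximation algorithm

Let $\mathcal W=\{w_1>\dots>w_m\}$ be the set of weights of the instance, and let $\alpha=\alpha(\mathcal W,k)$. Cut this list between $w_i$ and $w_{i+1}$ whenever $w_i/w_{i+1}\ge k/\alpha$. Number the resulting *blocks* $1,\dots,\tau$, starting with the heaviest. The *level* of a vertex is the number of the block containing its weight.

The optimal cost $R^*$ is one of the at most $n^2$ numbers $W(j)d(i,j)$, and the algorithm tries each of them as a guess $R$. The *radius* of a vertex $j$ is $r(j)=R/W(j)$. Let $r_\ell^-$ and $r_\ell^+$ be the smallest and largest radii at level $\ell$, and let $r_0^+=0$.

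We represent every vertex twice, once as a *client* and once as a *site* at which a center may be opened. For $0\le\ell\le\tau$, let $G_\ell$ be the bipartite graph on all sites and all clients of level at most $\ell$. Client $j$ is adjacent to site $i$ if $d(i,j)\le r(j)$. The components of $G_0$ are single sites. For $\ell\ge1$, a component of $G_\ell$ consists of some components of $G_{\ell-1}$, which we call its *children*, and some clients of level $\ell$. Every client is adjacent to its own site, so each $G_\ell$ has at most $n$ components. Let $n(K)$ be the number of clients in a component $K$.

For each component $K$ of each $G_\ell$, the algorithm builds a table indexed by $c\in\{0,\dots,k\}$. An entry is either undefined or holds a set $S_K(c)$ of $c$ sites of $K$, together with an assignment of all clients of $K$ to these sites that respects the capacities. Algorithm 1 gives the details.

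---

**Algorithm 1** $O(\alpha\log^6n)$-approximation algorithm

```
for each guess R do
    for each component K = {i} of G_0, set S_K(0) ← ∅ and S_K(1) ← {i}
    for ℓ = 1, ..., τ and each component K of G_ℓ do
        N ← the clients of level ℓ in K
        make each child K_i a supplier, located at any site z_i of K_i,
            with menu σ_i(c) = L(S_{K_i}(c)) − n(K_i) where S_{K_i}(c) is defined
        for c = 0, ..., k do
            apply Theorem 11 with size c and ρ = 5α r_ℓ^-
            if it returns a selection (c_i) then
                S_K(c) ← the union of the sets S_{K_i}(c_i)
                keep the assignments stored with these sets
                assign the clients sent to supplier i to unused
                    capacity of S_{K_i}(c_i), arbitrarily
            end if
        end for
    end for
    in each component of G_τ, take the defined entry with least c
    if all these entries exist and use at most k centers in total then
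        record their union
    end if
end for
return the recorded solution of least cost
```

---

The unused capacity of $S_{K_i}(c_i)$ is exactly $\sigma_i(c_i)$, and different children have disjoint sets of sites. So, for every guess, each defined entry has the stated form and each recorded solution is valid. It remains to show that a cheap solution is recorded when $R=R^*$. Consider this guess, and fix an optimal solution $(S^*,h^*)$. Note that every client $j$ of $G_\ell$ is adjacent to the site $h^*(j)$.

▶ **Lemma 12.** *For every $\ell\ge1$, we have $r_\ell^+\le\alpha r_\ell^-$. Moreover, every component of $G_{\ell-1}$ has diameter at most $4\alpha r_\ell^-$ in the metric $d$.*

**Proof.** If $w_a>w_b$ lie in the same block, then $k/g(a,b)>\alpha$. By (1), this forces $w_a/w_b\le\alpha$, which proves the first claim.

Consider a shortest path between two members of a component of $G_{\ell-1}$. Among the first, third, fifth, … clients on this path, no two have a common neighbour. They are therefore served by distinct centers of $S^*$. So the path has at most $2k$ clients and at most $4k$ edges, each of length at most $r_{\ell-1}^+$. The rule for cutting blocks gives $kr_{\ell-1}^+\le\alpha r_\ell^-$, and the second claim follows. ◀

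▶ **Lemma 13.** *In every defined entry, every client has assignment cost at most $(5\beta+4)\alpha R^*$.*

**Proof.** A client $j$ of level $\ell$ is assigned when the tables of $G_\ell$ are built, and later tables only copy such assignments. It is sent to a supplier $i$ with $d(j,z_i)\le5\beta\alpha r_\ell^-$, and its center is a site of $K_i$. By Lemma 12, its distance to this center is at most
$$(5\beta+4)\alpha r_\ell^-\le(5\beta+4)\alpha R^*/W(j).$$ ◀

▶ **Lemma 14.** *Let $K$ be a component of $G_\ell$, let $S_K^*$ be the set of sites of $K$ that belong to $S^*$, and let $c^*=|S_K^*|$. Then $S_K(c^*)$ is defined and $L(S_K(c^*))\ge L(S_K^*)$.*

**Proof.** We use induction on $\ell$. The case $\ell=0$ holds by the initialization. For $\ell\ge1$, let $K_i$ range over the children of $K$, and let $c_i^*=|S_{K_i}^*|$. By induction, $(c_i^*)$ is a selection of size $c^*$, and

$$\sigma_i(c_i^*)\ge L(S_{K_i}^*)-n(K_i).\tag{8}$$

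We show that this selection is $\rho$-feasible for $\rho=5\alpha r_\ell^-$. Send each client $j\in N$ to the child $K_i$ containing the site $h^*(j)$. By Lemma 12,
$$d(j,z_i)\le r_\ell^++4\alpha r_\ell^-\le\rho.$$
The optimal solution serves all $n(K_i)$ clients of $K_i$ from $S_{K_i}^*$. It therefore sends at most $L(S_{K_i}^*)-n(K_i)$ clients of $N$ to these centers. By (8), supplier $i$ can serve them.

By Theorem 11, the algorithm finds a selection $(c_i)$ of size $c^*$ whose supply is at least that of $(c_i^*)$. Hence
$$L(S_K(c^*))=\sum_i\bigl(\sigma_i(c_i)+n(K_i)\bigr)\ge\sum_i\bigl(\sigma_i(c_i^*)+n(K_i)\bigr)\ge L(S_K^*).$$ ◀

▶ **Theorem 15.** *On instances of CkCW whose weights lie in a finite set $\mathcal W$ of positive numbers, Algorithm 1 is an $O(\alpha(\mathcal W,k)\log^6n)$-approximation algorithm. In particular, its ratio is $O(k^{1-1/m}\log^6n)$ on instances with at most $m$ distinct weights. The hidden constants are absolute, and the running time is polynomial in the input size even if $m$ is unbounded.*

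**Proof.** By Lemma 1(1), we may take $\mathcal W$ to be the set of weights that occur. There are at most $n^2$ guesses, $n$ levels and $n$ components per level. So the algorithm makes polynomially many calls to the subroutine of Theorem 11.

For $R=R^*$, Lemma 14 shows that each component $K$ of $G_\tau$ has a defined entry with $|S_K^*|$ centers. These numbers sum to at most $k$, so a solution is recorded. By Lemma 13, its cost is at most $(5\beta+4)\alpha R^*=O(\alpha\log^6n)R^*$. The bound for $m$ weights follows from Lemma 1(2). ◀

## 6 Conclusion and open problems

The effective spread of the allowed weights governs the approximability of the capacitated k-center problem. Under ETH, it determines the threshold of every weight family covered by Theorem 5 up to a factor polylogarithmic in $n$. At this precision, general metrics with arbitrary capacities are no harder than the plane with capacity three.

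We do not know whether the factor $\log^6n$ can be removed. The first case to settle is whether two weights of ratio at least $k$ admit a constant factor approximation. For finite $p>1$ we have proved only a lower bound, and it is open whether the exponent $(1-1/p)(1-1/m)$ in Theorem 7 is tight.
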